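# HELE-SHAW FLOW AND THE LEAST COST OF STOCHASTIC APPROXIMATION IN HIGH-DIMENSIONAL LINEAR GAUSSIAN MODELS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The Robbins-Monro procedure [11] seeks the root $\theta$ of a regression function by taking observations at levels $X_1,X_2,\dots$ which themselves approach $\theta$. Sacks [12] found the limiting distribution of $X_n$ in $q$ dimensions. At the end of his Section 5 he observed that one who knew the slope matrix $B$ could do better with matrix gains than with scalar gains. This raises the question of how much must be lost by not knowing $B$.

Lai and Robbins [6] judged a procedure by its cost $\sum|X_n-\theta|^2$. They showed for $q=1$, and Wei [16] for any fixed $q$, that asymptotically nothing need be lost, since $B$ can be estimated along the way. (Averaging [10] gives an efficient final estimate without estimating $B$, but not efficient levels.) These procedures learn and store $q^2$ numbers.

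The present work answers the question when $q$ is large. We take a linear regression function and standard normal errors. The matrix $B$ is symmetric with uniformly random eigenvectors, and its eigenvalues have a limit law $\mu$ which fills an interval $[1,\kappa]$ in the sense of (2.0) below. An observation at $x$ costs $\langle x-\theta,h(B)(x-\theta)\rangle$. Thus $h=1$ gives the cost of Lai and Robbins, and $h(\lambda)=\lambda/2$ gives the regret in minimizing a quadratic.

Put $d\nu=h\,d\mu$, and give the Riemann sphere, slit along $[1,\kappa]$, the area element

$$d\sigma(\zeta)=\frac1\pi\left(\int\frac{d\nu(\lambda)}{|\lambda-\zeta|^4}\right)dA(\zeta).\tag{1.1}$$

Inject fluid at $0$ and let it spread by Hele-Shaw flow. Let $H(\nu)$ be the amount injected when the fluid reaches $\infty$. We prove that, when $N\to\infty$ and $\log N=o(q)$, the least expected cost of $N$ observations over all sequential procedures is

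$$(H(\nu)+o(1))\,q\log N.$$

The constant is approached by Robbins-Monro recursions which use iterated averages of the observations. Their coefficients come from the conformal map onto the region filled by the fluid.

With $B$ known the constant would be $\int\lambda^{-2}d\nu$, which is strictly smaller. For the semicircle law and the cost of Lai and Robbins the ratio of the two is asymptotic to $(\log\kappa)^2/4\pi^2$ as $\kappa\to\infty$, while the scalar gains of [12] lose a factor of at least $\sqrt\kappa/4$. We also show that no amount of earlier experimentation allows a procedure to beat $H(\nu)$ if it retains only $o(q^2)$ bits of what it learned.

The closest earlier results concern observations without error. For these, potential theory gives the rates of linear iterations [3], optimal linear iterations for a given spectral law appear in [9], and lower bounds for arbitrary randomized procedures are proved in [13], [1] and [2]. From [1] we take the idea of using rotational invariance to make an arbitrary procedure linear. That reduction needs far fewer observations than dimensions, whereas we allow $e^{o(q)}$. Lemma 4 adapts the presampling method of Unruh [15]. Conformal maps were applied to the stabilization of a system with unknown gain by Tannenbaum [14]. Lower bounds on memory for non-smooth convex optimization are given in [7] and [8]. The facts we need about Hele-Shaw flow are due to Hedenmalm and Shimorin [5].

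Section 2 defines $H(\nu)$ and contains four lemmas. Section 3 treats the recursions. Section 4 treats arbitrary procedures and ends with three examples. Section 5 comments on the scope of the results.

**2. Preliminaries.** A prime on a vector or matrix denotes the transpose. The operator norm is $\|\cdot\|$ and the Hilbert-Schmidt norm is $\|\cdot\|_2$. The letter $D$ stands for constants which depend only on $\kappa$, $\mu$ and $h$. Constants $D_1,D_2,\dots$ may depend on other quantities held fixed, but never on $q$.

Let $\kappa>1$, and let $\nu$ be a finite measure on $[1,\kappa]$ such that, for some $0<\beta<2$,

$$\nu([\lambda-d,\lambda+d])\ge d^\beta/D\qquad(1\le\lambda\le\kappa,\ 0<d\le1).\tag{2.0}$$

This holds for the uniform, arcsine, semicircle and Marchenko-Pastur laws on $[1,\kappa]$.

Let $\Sigma$ be the sphere with $[1,\kappa]$ removed, and let $\omega(\zeta)=\int|\lambda-\zeta|^{-4}d\nu$. The metric $\omega|d\zeta|^2$ is positive and real-analytic on $\Sigma$, as one sees at $\infty$ by using the coordinate $1/\zeta$. Its curvature is negative, because $\log\omega$ is strictly subharmonic by the Schwarz inequality. It is complete, because (2.0) gives $\omega\ge d^{-2}/D$ at a distance $d\le 1$ from the slit.

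For any complete, simply connected, real-analytic surface of negative curvature, with area $\sigma$ and a marked point $0$, the following is proved in [5]. There is a unique family of relatively compact Jordan domains $\Omega_t\ni0$, $t>0$, with real-analytic boundaries, such that

$$\int_{\Omega_t}u\,d\sigma=t\,u(0)\tag{2.1}$$

for all bounded harmonic $u$ on $\Omega_t$. For $u$ continuous and subharmonic near $\overline\Omega_t$, (2.1) holds with $\ge$. Moreover $\overline\Omega_s\subset\Omega_t$ for $s<t$, and each point other than $0$ lies on exactly one boundary $\partial\Omega_t$.

We define $H=H(\nu)$ by $\infty\in\partial\Omega_H$. Letting $t\uparrow H$ gives

$$H\,u(0)\le\int u\,d\sigma\quad\text{for all continuous subharmonic }u\ge0\text{ on }\mathbb C.\tag{2.2}$$

Let $\mathbb H=\{\operatorname{Re}s>-1/2\}$. The substitution $z=s/(1+s)$ takes $\mathbb H$ to the unit disc. Call $f$ *admissible* if it is meromorphic near $\overline{\mathbb H}\cup\{\infty\}$ with values in $\Sigma$, is real on the real axis, has $f(0)=0$, and has as its only pole a simple pole at $\infty$. Put

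$$V_f(\lambda)=\frac1{2\pi}\int_{-\infty}^\infty\frac{dy}{|\lambda-f(-\frac12+iy)|^2}.$$

LEMMA 1. *$H$ is the minimum of $\int V_f\,d\nu$ over admissible $f$. It is attained by the conformal map $f_*$ of $\mathbb H$ onto $\Omega_H$ which fixes $0$ and $\infty$. Also $H>\int\lambda^{-2}d\nu$.*

PROOF. The function $F=1/(\lambda-f)$ is in the Hardy space of $\mathbb H$. Writing it as a Laplace transform and using Plancherel's theorem on vertical lines, we get

$$V_f(\lambda)=\frac1\pi\int_{\mathbb H}(1+2\operatorname{Re}s)\,|dF/ds|^2\,dA.$$

A change of variable gives

$$\int V_f\,d\nu=\int u_f\,d\sigma,\qquad u_f(\zeta)=\sum_{f(s)=\zeta}(1+2\operatorname{Re}s)^+.$$

Locally $u_f$ is the sum of a continuous subharmonic function over the roots of a polynomial with coefficients holomorphic in $\zeta$. It is therefore continuous and subharmonic on $\mathbb C$. Since $u_f(0)\ge1$, (2.2) gives $\int V_f\,d\nu\ge H$.

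The domain $\Omega_H$ has analytic boundary, and by uniqueness it is symmetric about the real axis. So $f_*$ is admissible. In the coordinate $z$, the function $u_{f_*}$ is the Poisson kernel $(1-|z|^2)/|1-z|^2$ and $\sigma$ has a bounded density. The dilates of the kernel are bounded and harmonic, and converge to it in $L^1$ of the disc. Hence (2.1) gives $\int u_{f_*}d\sigma=H$.

Finally, Cauchy's formula and the Schwarz inequality give $V_f(\lambda)\ge|F(0)|^2=\lambda^{-2}$, with equality only if $F=F(0)/(1+s)$, that is, $f=-\lambda s$. This can hold for at most one $\lambda$.

The next lemma will bound the cost of every linear procedure, however its coefficients vary with time. Let $K$ be a real strictly lower triangular $n\times n$ matrix and let $c\in\mathbb R^n$. Put

$$S_\lambda=(I+\lambda K)^{-1},\qquad T_\lambda=KS_\lambda,\qquad J(\lambda)=\|T_\lambda\|_2^2+\lambda^{-2}|S_\lambda c|^2.$$

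LEMMA 2. *Let $\eta>0$, let $\Lambda$ be sufficiently large, and put $J_0=(\log\Lambda)^{4/(2-\beta)}$. For all $n$, $K$ and $c$ with $|c|^2\ge\Lambda/4$,*

$$\int\min(J,J_0)\,d\nu\ge(1-\eta)H\log\Lambda.$$

*The function $\min(J,J_0)$ has a Lipschitz constant depending only on $J_0$.*

PROOF. From $dT/d\lambda=-T^2$ and $dS/d\lambda=-TS$ we get $|dJ/d\lambda|\le2J^{3/2}+2J$. This proves the last assertion, and shows that $(1+J)^{-1/2}$ has Lipschitz constant $2$.

If $J(\lambda_0)\ge J_0$ for some $\lambda_0$, it follows that $J\ge J_0/9-1$ within $J_0^{-1/2}$ of $\lambda_0$. By (2.0) the integral is then at least $(\log\Lambda)^2/D$, which is enough. So assume $J\le J_0$ on $[1,\kappa]$.

Since $K$ is nilpotent, $p(\zeta)=c'S_\zeta c$ is a polynomial, and $p(0)=|c|^2$. Fix a small $\delta>0$ and put $a=\kappa J_0^{1/2}|c|/\delta$. Then $|p(\lambda)|\le|c||S_\lambda c|\le\delta a$ on $[1,\kappa]$.

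Fix $\lambda$ in this interval and a complex $b$ with $|b|=a$. We have $S_\zeta=(I+(\zeta-\lambda)T_\lambda)^{-1}S_\lambda$ and $\det(I+(\zeta-\lambda)T_\lambda)=1$. The formula for the determinant of a rank-one perturbation therefore gives

$$\frac{p(\zeta)-b}{p(\lambda)-b}=\det\bigl(I+(\zeta-\lambda)\widetilde T\bigr),\qquad\widetilde T=\Bigl(I-\frac{S_\lambda cc'}{p(\lambda)-b}\Bigr)T_\lambda.$$

If $\zeta_i$ are the roots of $p=b$, the numbers $1/(\lambda-\zeta_i)$ are thus the non-zero eigenvalues of $\widetilde T$. By Schur's inequality,

$$\sum_i|\lambda-\zeta_i|^{-2}\le\|\widetilde T\|_2^2\le(1-\delta)^{-2}J(\lambda).\tag{2.3}$$

Let $u=\log^+(|p|/a)$. It is the average of $\log(|p-b|/a)$ over $|b|=a$, and $u(\lambda)=0$. By Jensen's formula, the mean of $u$ on $|\zeta-\lambda|=R$ is the average over $b$ of $\sum_i\log^+(R/|\lambda-\zeta_i|)$. Since $\int_d^\infty2R^{-3}\log(R/d)\,dR=1/(2d^2)$, (2.3) yields

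$$\frac1\pi\int\frac{u(\zeta)}{|\lambda-\zeta|^4}\,dA\le\frac{J(\lambda)}{2(1-\delta)^2}.$$

Integrating with respect to $\nu$ and using (2.2), we obtain

$$\int J\,d\nu\ge2(1-\delta)^2Hu(0)\ge(1-\delta)^2H\log\frac{\delta^2\Lambda}{4\kappa^2J_0}.$$

The lemma follows because $\log J_0=o(\log\Lambda)$.

The third lemma separates a path into a part with few directions and a part which is small in every direction. Let $u(t)$, $0\le t\le t_0$, be a step function in $\mathbb R^q$. Let $Q_t=\int_0^tuu'$ and $\tau>0$. We choose orthonormal vectors $e_1,e_2,\dots$ as $t$ increases, and write $\Pi_t$ for the projection onto the orthogonal complement of those chosen by time $t$. Whenever $\Pi_tQ_t\Pi_t$ acquires the eigenvalue $\tau$, we adjoin a corresponding unit eigenvector. Let $m(\tau)$ be the total number chosen.

LEMMA 3. *We have $\int_0^{t_0}(\Pi_tu)(\Pi_tu)'dt\le\tau I$ and $\sum_{j\ge1}2^{-j}m(2^{-j})\le D\operatorname{tr}Q_{t_0}$.*

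PROOF. The integral up to time $t$ equals $\tau(I-\Pi_t)+\Pi_tQ_t\Pi_t$. Indeed the two expressions have the same derivative between adjunctions, and neither changes at an adjunction. This gives the first assertion.

Let $l_i$ be the eigenvalues of $Q_{t_0}$. Let $v(t)$ be the projection of $u(t)$ onto the eigenspaces with $l_i>\tau/4$, and let $R_t=\int_0^tvv'$. For each unit vector $x$ we have $\int_0^{t_0}\langle x,u-v\rangle^2\le\tau/4$.

If $e_j$ is adjoined at time $t_j$, then $\int_0^{t_j}\langle e_j,u\rangle^2=\tau$, and so $\int_0^{t_j}\langle e_j,v\rangle^2\ge\tau/4$. Summing over $j$,

$$\tau m(\tau)/4\le\int_0^{t_0}|\Pi_tv|^2dt.$$

For a unit vector $x$ in the range of $\Pi_t$ we have in the same way $x'R_tx\le9\tau/4$. The Schwarz inequality then gives $|\Pi_tv|^2\le4\tau\,v'(R_t+\tau I)^{-1}v$. The right side is $4\tau$ times the derivative of $\log\det(I+R_t/\tau)$. Hence

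$$m(\tau)\le16\sum_{l_i>\tau/4}\log(1+l_i/\tau).$$

It remains to note that $\sum\tau\log(1+l/\tau)\le Dl$, the sum being over $\tau=2^{-j}<4l$.

The last lemma limits the use of side information $A$ about a random orthogonal matrix $O$. A *probe* reveals $Ox$ or $O'x$ for one chosen vector $x$. An *inspection* is a sequence of probes, each chosen on the basis of $A$, the earlier results, and independent random numbers. Its *record* consists of all these data.

LEMMA 4. *Let $P$ and $P_1$ be laws of $(O,A)$ with $P\le e^WP_1$, and let $k,m$ be positive integers. There is an inspection of at most $km$ probes with the following property. Suppose it is continued by at most $m$ probes, and $\mathcal B$ is an event determined by the longer record with $P_1(\mathcal B\mid\text{first record})\le e^{-x}$, $x>0$. Then $P(\mathcal B)\le(W/k+2)/x$.*

PROOF. Let $\Phi(j)$ be the supremum, over inspections of at most $jm$ probes, of the Kullback-Leibler divergence of the law of the record under $P$ from its law under $P_1$. Since $0\le\Phi\le W$, there is a $j<k$ with $\Phi(j+1)-\Phi(j)\le W/k$.

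Choose an inspection within $1$ of $\Phi(j)$. By the chain rule, the mean conditional divergence of any continuation is at most $W/k+1$. Given the first record, the variational formula for the divergence bounds $xP(\mathcal B)$ by the conditional divergence plus $\log(1+e^xe^{-x})$. Now take expectations.

**3. The Procedure with Iterated Averages.** A *procedure* chooses each level $X_n\in\mathbb R^q$ as a function of $Y_1,\dots,Y_{n-1}$ and an independent random seed. It may depend on everything in the following assumptions except $O$, $r$ and the errors.

ASSUMPTION (A1). $Y_n=B(X_n-\theta)+Z_n$, where the $Z_n$ are independent standard normal vectors.

ASSUMPTION (A2). $B=O\Delta O'$ and $\theta=B^{-1}r$. Here $\Delta=\operatorname{diag}(\lambda_1,\dots,\lambda_q)$ is non-random, $O$ is a uniformly distributed orthogonal matrix, $r$ is standard normal, and $O$, $r$, $\{Z_n\}$ are independent.

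ASSUMPTION (A3). The $\lambda_i$ lie in $[1,\kappa]$ and their empirical law tends to $\mu$ as $q\to\infty$. The function $h$ is positive and continuous on $[1,\kappa]$, and $d\nu=h\,d\mu$ satisfies (2.0).

Write $|x|_h^2=\langle x,h(B)x\rangle$ and

$$C(N_1,N_2)=q^{-1}\sum_{N_1\le n<N_2}|X_n-\theta|_h^2.$$

Given real numbers $a_0,\dots,a_p$, put $Y_n^{(0)}=Y_n$, start from $X_1=Y_1^{(1)}=\dots=Y_1^{(p)}=0$, and define

$$X_{n+1}=X_n-\frac1n\sum_{j=0}^pa_jY_n^{(j)},\qquad Y^{(j)}_{n+1}=Y^{(j)}_n+\frac1n\bigl(Y_n^{(j-1)}-Y_n^{(j)}\bigr)\quad(1\le j\le p).\tag{3.1}$$

Thus $Y^{(j)}$ is the running mean of $Y^{(j-1)}$. The case $p=0$ is the procedure of Theorem 5 of [12], and $p=1$ is a momentum method related to those in [4]. Let $a(s)=\sum a_j(1+s)^{-j}$. We call (3.1) *stable* if $s+\lambda a(s)\ne0$ for $\operatorname{Re}s\ge-1/2$ and $1\le\lambda\le\kappa$.

THEOREM 1. *Suppose (A1) and (A2) hold and (3.1) is stable. Given $B$, the vector $n^{1/2}(X_n-\theta)$ is normal with mean $0$. Its covariance tends to $V(B)$ in operator norm, uniformly in $q$ and $B$, where*

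$$V(\lambda)=\frac1{2\pi}\int_{-\infty}^\infty\Bigl|\frac{a(s)}{s+\lambda a(s)}\Bigr|^2dy,\qquad s=-\tfrac12+iy.$$

*For every $\nu$ satisfying (2.0) and every $\eta>0$ there is a stable procedure with $\int V\,d\nu\le H(\nu)+\eta$.*

PROOF. Along an eigenvector with eigenvalue $\lambda$, the components $w_n$ of $(X_n-\theta,Y_n^{(1)},\dots,Y_n^{(p)})$ satisfy a linear recursion

$$w_{n+1}=(I+\Gamma/n)w_n+bZ_n/n,$$

where $Z_n$ now denotes the corresponding component of the error. This proves normality.

Every eigenvalue $s\ne-1$ of $\Gamma$ solves $s+\lambda a(s)=0$. By compactness there is an $\epsilon\in(0,1/2)$ such that all eigenvalues have real part less than $-1/2-\epsilon$ for every $\lambda$. Using a quadratic Lyapunov function continuous in $\lambda$, we get

$$\Bigl\|\prod_{j=m}^{n-1}(I+\Gamma/j)\Bigr\|\le D_1(m/n)^{1/2+\epsilon}.\tag{3.2}$$

Let $G=\int_0^\infty e^te^{t\Gamma}bb'e^{t\Gamma'}dt$, so that $\Gamma G+G\Gamma'+G+bb'=0$. The matrix $G/n$ satisfies the recursion for $Ew_nw_n'$ with error $O(n^{-3})$. By (3.2), $nEw_nw_n'\to G$ uniformly in $\lambda$. The first component of $(sI-\Gamma)^{-1}b$ is $-a(s)/(s+\lambda a(s))$, so Plancherel's theorem shows that the first diagonal entry of $G$ is $V(\lambda)$.

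For the last assertion let $a_*(s)=-s/f_*(s)$. As a function of $z=1-(1+s)^{-1}$ it is holomorphic and free of zeros on the closed unit disc. Its Taylor polynomials have the form $a(s)$ with real coefficients, and converge to it uniformly.

The function $s+\lambda a_*=a_*(\lambda-f_*)$ has modulus at least $(1+|s|)/D_2$ on $\overline{\mathbb H}$. Hence the Taylor polynomials of high degree are stable, and their functions $V$ converge uniformly to $V_{f_*}$. Lemma 1 completes the proof.

The recursion keeps $p+1$ vectors. By (3.2), rounding their coordinates to multiples of $n^{-2}$ at step $n$ does not change the limit of the second moments. An expected $O(q\log n)$ bits of storage therefore suffice.

**4. Arbitrary Procedures.** We first treat a bounded number of observations of a slightly more general kind. Let $r_0,\xi_1,\xi_2,\dots$ be independent $N(0,I/q)$ vectors, independent of $O$. A *query* is a vector $x=(u,c)\in\mathbb R^q\times\mathbb R$. The answer to the $j$th query, and its cost, are

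$$y_j=Bu_j-c_jr_0+\xi_j,\qquad\mathcal L(x_j)=|u_j-c_jB^{-1}r_0|_h^2.\tag{4.1}$$

It is essential in the next lemma that $c_0$ does not depend on $n$.

LEMMA 5. *Assume (A3). Let $\eta>0$ and let $\Lambda$ be sufficiently large. There is a $c_0>0$, and for each $n$ and $m_0$ an $\epsilon_1\in(0,1/4)$, such that the following holds for large $q$. Let $O$ be uniform conditional on the results of at most $\epsilon_1q$ probes. If $n$ queries with $\sum|x_j|^2\le m_0$ are chosen sequentially, then*

$$P\Bigl\{\sum c_j^2\ge\Lambda/4,\ \sum\mathcal L(x_j)\le(1-\eta)H\log\Lambda\Bigr\}\le e^{-c_0q}.$$

PROOF. Let $L$ be the subspace on which the probes determine $O'$, and let $L_j$ be the span of $L$ and the $u_i,y_i$ with $i<j$. Let $R$ be any orthogonal matrix which fixes $L_j$ pointwise. Given the data before the $j$th answer, the law of $(O,r_0)$ is invariant under $(O,r_0)\to(RO,Rr_0)$, since both the prior and the likelihood are. This map changes neither $O'r_0$ nor the restriction of $O'$ to $L_j$.

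Conditionally on these as well, $O'$ therefore carries the component of $u_j$ orthogonal to $L_j$ in a uniformly distributed direction of $(O'L_j)^\perp$. With extra randomization, this direction is that of the projection onto $(O'L_j)^\perp$ of a standard normal vector $g_j$ independent of the conditioning variables and of the earlier $g_i$. (If the component is zero, take any independent $g_j$.)

Now apply $O'$ to all vectors other than the $g_j$, and keep their names. Then $B$ becomes $\Delta$, and $r_0,g_1,\xi_1,g_2,\xi_2,\dots$ are independent and normal. Let $L^+$ be the span of $O'L$ and all the $g_j$. By induction,

$$u_j=-\sum_{i<j}K_{ji}y_i+l_j,\qquad l_j\in L^+,\tag{4.2}$$

with random coefficients $K_{ji}$.

The error $\xi_j$ is independent of $L^+$ and of what precedes it. Hence, outside an event of probability $(2n+1)e^{-q}$, the vectors $r_0,\xi_j$ have length at most $3$, and each $y_j$ is at distance at least $1/100$ from the span of $L^+$ and the earlier $y_i$. It follows that $(K,c,l)$ is bounded by a constant depending on $n$, $m_0$ and $\kappa$.

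Condition on the $g_j$. When $r_0$ and the $\xi_j$ have length at most $3$, the cost determined by (4.1) and (4.2) is a Lipschitz function of $(K,c,l)$ on this bounded set, uniformly in $q$. At the price of an error $1$ in the cost, we may therefore restrict $(K,c,l)$ to a net of at most $\exp\{D_3(1+\dim L^+)\}$ points, all with $|c|^2\ge\Lambda/4$. Here $D_3$ depends on $n$ and $m_0$.

Fix a point of the net. In the $i$th coordinate, the vector $(u_j-c_jr_0/\lambda_i)_{j\le n}$ equals

$$-T_{\lambda_i}\xi-\lambda_i^{-1}S_{\lambda_i}c\,r_0+S_{\lambda_i}l.$$

So the cost is $q^{-1}\sum h(\lambda_i)U_i$, where the $U_i$ are independent squared lengths of normal vectors, with $EU_i\ge J(\lambda_i)$ and $EU_i^2\le3(EU_i)^2$.

Scale each $U_i$ down to have mean $\min(J(\lambda_i),J_0)$. By Lemma 2, its Lipschitz bound and (A3), the scaled cost has mean at least $(1-\eta)H\log\Lambda+2$ for large $\Lambda$ and $q$. For independent non-negative variables $U_i^*$, the inequality $e^{-x}\le1-x+x^2/2$ gives

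$$P\Bigl\{\sum U^*_i\le\sum EU^*_i-t\Bigr\}\le\exp\Bigl\{-t^2\Big/2\sum E(U^*_i)^2\Bigr\}.$$

Thus the cost is at most $(1-\eta)H\log\Lambda+1$ with probability at most $e^{-c_1q}$, where $c_1=(6J_0^2\max h^2)^{-1}$. Take $c_0=\min(c_1,1)/2$, choose $\epsilon_1$ with $D_3\epsilon_1<c_1/4$, and sum over the net.

We now return to (A1)-(A3). Suppose a binary string is computed from the seed and $Y_1,\dots,Y_{N-1}$, and every $X_n$ with $n\ge N$ is computed from the seed, this string, and $Y_N,\dots,Y_{n-1}$. We write $\ell_N$ for the length of the string, and put $\ell_N=\infty$ if no such string is specified. No limit is placed on storage at any other time, or on computation.

The next theorem says that a procedure can beat $H$ only after it has both spent and stored an amount of order $q^2$.

THEOREM 2. *Suppose (A1)-(A3) hold. For each $\eta>0$ and each sufficiently large integer $\Lambda$ there is a $\gamma>0$ such that, for all large $q$, all $N\ge1$ and all procedures,*

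$$P\bigl\{\min(qC(1,N),\ell_N)\le\gamma q^2,\ \ C(N,\Lambda N)\le(1-\eta)H\log\Lambda\bigr\}\le\eta.$$

PROOF. Suppose the probability exceeds $\eta$, and call the second inequality in the braces *success*. We shall replace the procedure by one to which Lemma 5 applies. The constants are chosen in the order $\Lambda,c_0,\epsilon,j_0,\epsilon_1,\gamma$, and none depends on $q$, $N$ or the procedure.

*Step 1. The past is side information.* Add $N$ fictitious independent errors to $Z_1,\dots,Z_{N-1}$, and let $\bar Z$ be the mean of all $2N-1$. Put

$$\bar r=r-\bar Z,\qquad\bar\theta=B^{-1}\bar r,\qquad\hat\theta=(1-\tfrac1{2N})\bar\theta,\qquad\rho=r-(1-\tfrac1{2N})\bar r.$$

Then $O$, $\bar r$, $\rho$ and $(Z_n-\bar Z)_{n<N}$ are independent, and $\rho$ is $N(0,I/2N)$. Also

$$Y_n=B(X_n-\bar\theta)+(Z_n-\bar Z)\quad(n<N),\qquad Y_n=B(X_n-\hat\theta)-\rho+Z_n\quad(n\ge N).$$

Thus $\rho$ is independent of $O$, $\bar\theta$ and the past. Given $O$, the density of $\bar\theta$ is at most $\kappa^q$ times that of $\bar r$. One of the following two cases holds.

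(a) With probability more than $\eta/2$ there is success and $\ell_N\le\gamma q^2$. Let $A$ consist of the seed, $\bar\theta$ and the string, and let $\mathcal E=\{\ell_N\le\gamma q^2\}$. There are fewer than $2^{\gamma q^2+1}$ such strings. So on $\mathcal E$ the law of $(O,A)$ is at most $\kappa^q2^{\gamma q^2+1}$ times a law under which $O$ is uniform and independent of $A$.

(b) With probability more than $\eta/2$ there is success and $qC(1,N)\le\gamma q^2$. Let $A$ consist of the seed, $\bar\theta$ and $Y_1,\dots,Y_{N-1}$. The density of $(Z_n-\bar Z)_{n<N}$ is at most $2^{q/2}$ times the standard normal density. Hence, given $O$, $\bar\theta$ and the seed, the density of the observations is at most $2^{q/2}e^\Xi$ times the standard normal density, where

$$\Xi=\tfrac12\sum_{n<N}\bigl(|Y_n|^2-|Z_n-\bar Z|^2\bigr).$$

With $M_n=B(X_n-\theta)$ we have

$$\Xi\le\sum|M_n|^2+\sum\bigl(\langle M_n,Z_n\rangle-\tfrac12|M_n|^2\bigr)+\frac{|\sum Z_n|^2}{2(N-1)},$$

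all terms being zero if $N=1$. The exponential of the second term has mean $1$, and the third term is distributed as $\chi_q^2/2$. So $qC(1,N)\le\gamma q^2$ implies the event $\mathcal E=\{\Xi\le D\gamma q^2+2q\}$, except with probability $o(1)$.

In either case let $P$ denote from now on the law conditional on $\mathcal E$. For large $q$, success has probability more than $\eta/3$, and $\rho$ and the future errors are still independent of $(O,A)$. The law of $(O,A)$ is at most $e^W$ times one under which $O$ is uniform and independent of $A$, where $W=D\gamma q^2$.

Put $r_0=(2N/q)^{1/2}\rho$. After division by $q^{1/2}$, the observations with $N\le n<\Lambda N$ are the answers (4.1) to the queries

$$x=\bigl(q^{-1/2}(X_n-\hat\theta),\ (2N)^{-1/2}\bigr).$$

Their total cost is $C(N,\Lambda N)$, and $\sum c^2=(\Lambda-1)/2$. If $|r_0|\le2$ then $\mathcal L(x)\le D|x|^2$, and success implies $\sum|x|^2\le m_0=D\Lambda$. We stop the procedure before this sum would exceed $m_0$.

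*Step 2. Few directions matter.* Hold each query for a unit of time, to get a step function $x(t)=(u(t),c)$, and apply Lemma 3 to $u$. Let $\epsilon>0$ be small. Among the values $\tau=2^{-j}$, $j_0<j\le2j_0$, there is one with $E\,\tau m(\tau)\le Dm_0/j_0$. For $j_0$ large we then have

$$\tau\le\epsilon,\qquad P\{\tau m(\tau)>\epsilon\}\le\eta/12.$$

Fix this $\tau$, put $m=\lfloor\epsilon/\tau\rfloor$, and stop the procedure also before more than $m$ vectors $e_j$ would be needed. With probability at least $\eta/5$ it succeeds, is not stopped, and has $|r_0|\le2$.

Write $x^w=(\Pi_tu,0)$ and $x^s=x-x^w$. The vectors $x^s$ lie in a space of dimension at most $m+1$. So do their images under the matrix of the non-negative quadratic form $\mathcal L$. By Lemma 3, the projection of $x^w$ onto the space of these images has integrated square at most $(m+1)\tau\le2\epsilon$. Expanding $\mathcal L(x^s+x^w)$ and applying the Schwarz inequality to the cross term, we get, when $|r_0|\le2$,

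$$\int\mathcal L(x^s)\,dt\le\int\mathcal L(x)\,dt+D(m_0\epsilon)^{1/2}.\tag{4.3}$$

*Step 3. Few queries suffice.* Choose unit vectors $f_1,f_2,\dots$ as time increases. Whenever

$$\int_0^tx^s(x^s)'\,dt-\tau\sum f_jf_j'$$

acquires the eigenvalue $\tau$, adjoin a corresponding eigenvector. This matrix stays between $0$ and $\tau I$, so at most $m_0/\tau$ vectors are chosen. The first component of each lies in the span of the $e_i$ chosen so far.

Put $\delta=\epsilon^{1/2}$ and $\tau_1=4\tau/\delta$. Let $x_0^*=(0,\tau_1^{1/2})$ and $x_j^*=((1+\delta)\tau)^{1/2}f_j$. Since $xx'\le(1+\delta)x^s(x^s)'+(1+\delta^{-1})x^w(x^w)'$, we have at all times

$$\int_0^txx'\,dt\le\tau_1I+\sum_{j\ge1}x_j^*(x_j^*)',\tag{4.4}$$

the sum being over the vectors chosen by time $t$.

Let $\widetilde B=\tau_1^{1/2}B+G$, where $G$ has independent $N(0,1/q)$ entries. We claim that the procedure can be imitated exactly by one which sees $A$ and $\widetilde B$ and makes only the queries $x_j^*$.

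To see this, put $\Theta=(B,-r_0)$. Say that $\Theta\Gamma$ plus a matrix with independent $N(0,\Gamma/q)$ rows is an observation of *weight* $\Gamma$. An answer $y$ to a query $x\ne0$ is equivalent to the observation $yx'$, of weight $xx'$. The sum of two independent observations has the sum of their weights, and is sufficient for the pair. Hence an observation of weight $\Gamma_1+\Gamma_2$ can be split, by a randomization not involving $\Theta$, into independent observations of weights $\Gamma_1$ and $\Gamma_2$.

The imitator forms a reserve of weight $\tau_1I$ from $\widetilde B$ and the answer to $x_0^*$. When the procedure announces a query $x$, the imitator makes the queries $x_j^*$ which arise in the corresponding unit of time and adds their answers to the reserve. It then splits off an observation of weight $xx'$, as (4.4) permits, and gives the answer to the procedure. By induction, given $\Theta$, $A$ and the answers so delivered, the reserve is an observation of the remaining weight. This proves the claim.

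The imitator makes at most $1+m_0/\tau$ queries, with $\sum|x_j^*|^2\le3m_0$. Let $\mathcal B$ be the event

$$\|\widetilde B\|\le\kappa+3,\qquad\sum(c_j^*)^2\ge\Lambda/4,\qquad\sum\mathcal L(x_j^*)\le(1-\eta/2)H\log\Lambda.$$

If the procedure is not stopped, the second sum is at least $(\Lambda-1)/2-\tau$. If $|r_0|\le2$, the third is at most $(1+\delta)\int\mathcal L(x^s)\,dt+D\tau_1$. Also $P\{\|G\|>3\}\to0$. So by (4.3), for small $\epsilon$ and large $q$,

$$P(\mathcal B)\ge\eta/6.\tag{4.5}$$

*Step 4. The side information does not help.* The imitator can be run, and $\mathcal B$ decided, by $2m+1$ probes. One draws $r_0$ and the errors as random numbers, probes $O'r_0$, and for each $e_j$ probes first $O'e_j$ and then $O(\Delta O'e_j)=Be_j$.

Let $P_1$ be the law under which $O$ is uniform, $\widetilde B$ is formed from it as above, and $A$ is independent of both, as in Step 1. Then $P\le e^WP_1$. Take $c_0$ and $\epsilon_1$ from Lemma 5, applied with $\eta/2$ and the bounds on the imitator just given. Apply Lemma 4 with side information $(A,\widetilde B)$, continuations of $2m+1$ probes, and $k=\lfloor\epsilon_1q/(2m+1)\rfloor$.

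Fix a record of the first inspection with $\|\widetilde B\|\le\kappa+3$. Let $P_0$ be the law under which $O$ is uniform subject to the results of its probes. Lemma 5 gives $P_0(\mathcal B)\le e^{-c_0q}$. Since $\operatorname{tr}B^2$ is constant, the conditional law of $O$ under $P_1$ has a density with respect to $P_0$ proportional to

$$\exp\{q\tau_1^{1/2}\operatorname{tr}\widetilde B'B\}.\tag{4.6}$$

Consider any later probe. Under $P_0$ its new information is a uniform unit vector $v$ in a space of dimension at least $q/2$. Let $\pi(v)$ be the density of its conditional law under $P_1$ with respect to the uniform law.

For two values $v,\tilde v$, multiply $O$ on the appropriate side by the plane rotation which takes one to the other. This carries the uniform law given $v$ to the uniform law given $\tilde v$, and changes $B$ by at most $4\kappa|v-\tilde v|$ in trace norm. By (4.6), $\log\pi$ has Lipschitz constant at most $Dq\tau_1^{1/2}$.

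On these spheres, a function $F$ with Lipschitz constant $l$ satisfies Lévy's inequality $Ee^{F-EF}\le e^{Dl^2/q}$. Since $E_0\log\pi\le0$, we get $E_0\pi^2\le e^{Dq\tau_1}$. Multiplying over the probes, the likelihood ratio of the whole continuation has second moment at most

$$e^{Dq\tau_1(2m+1)}\le e^{Dq\sqrt\epsilon}.$$

Because $c_0$ does not depend on the number of queries, $\epsilon$ could have been chosen with $D\sqrt\epsilon\le c_0/2$. The Schwarz inequality then gives $P_1(\mathcal B\mid\text{first record})\le e^{-c_0q/4}$. This is trivially true also when $\|\widetilde B\|>\kappa+3$. Lemma 4 yields

$$P(\mathcal B)\le\frac{4(W/k+2)}{c_0q}\le\frac{D\gamma(2m+1)}{c_0\epsilon_1}+o(1).$$

There are only finitely many possible $\tau$, so a single small $\gamma$ makes this contradict (4.5). The theorem is proved.

THEOREM 3. *Suppose (A1)-(A3) hold, and let $q,N\to\infty$ with $\log N=o(q)$. For any sequence of procedures and any $\eta>0$,*

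$$P\{C(1,N)\ge(1-\eta)H(\nu)\log N\}\to1.$$

*Moreover, the infimum being over all procedures,*

$$\inf EC(1,N)/\log N\to H(\nu).$$

PROOF. Take $\Lambda$ and $\gamma$ from Theorem 2 for a small $\eta_1$. Consider the $k=\lfloor\log N/\log\Lambda\rfloor$ intervals $[\Lambda^j,\Lambda^{j+1})$ contained in $[1,N)$. On the event $C(1,N)\le H\log N$ we have $qC(1,\Lambda^j)\le\gamma q^2$ for all of them, once $q$ is large.

By Theorem 2, the expectation on this event of the number of intervals costing at most $(1-\eta_1)H\log\Lambda$ is at most $\eta_1k$. Markov's inequality gives

$$P\{C(1,N)\ge(1-\sqrt{\eta_1})(1-\eta_1)Hk\log\Lambda\}\ge1-\sqrt{\eta_1}.$$

Since $\eta_1$ is arbitrary, this proves the first assertion and the lower half of the second. For a stable procedure (3.1), Theorem 1 gives $EC(1,N)/\log N\to\int V\,d\nu$, which can be made as near to $H$ as we please.

The minimax problem is settled by the same theorems. Let $E_B$ denote expectation given $B$, and let

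$$R(\kappa)=\sup_\nu\ H(\nu)\Big/\int\lambda^{-2}d\nu,$$

the supremum being over all measures satisfying a condition (2.0). Taking $f=-s$ in Lemma 1 shows that $R(\kappa)$ is finite.

THEOREM 3′. *Assume (A1), with $B\theta$ standard normal and $h$ positive and continuous. If $q,N\to\infty$ and $\log N=o(q)$, then*

$$\inf_{\text{procedures}}\ \sup_{I\le B\le\kappa I}\ \frac{q\,E_BC(1,N)}{\operatorname{tr}(h(B)B^{-2})\log N}\to R(\kappa).$$

*In particular the limit does not depend on $h$.*

PROOF. The lower bound is Theorem 3 with $d\mu$ proportional to $d\nu/h$.

For the upper bound, let $\mathcal V$ be the convex hull of the functions $\lambda^2V(\lambda)$ of stable procedures. Suppose no member of $\mathcal V$ is less than $R+\eta$ throughout $[1,\kappa]$. By the separation theorem there is a probability measure $\pi$ with $\int v\,d\pi\ge R+\eta$ for all $v\in\mathcal V$. Theorem 1, applied to $d\nu=\lambda^2(d\pi+\delta\,d\lambda)$ with $\delta$ small, contradicts this. Hence a random choice among finitely many stable procedures has limiting ratio at most $R+\eta$, uniformly in $B$.

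We now compute the constant in two cases.

EXAMPLE 1. Let $\nu$ be the semicircle law on $[1,\kappa]$. This arises from the semicircle law with the cost of Lai and Robbins. Up to a constant factor it also arises from the Marchenko-Pastur law with the regret as cost.

Put $d=(\kappa-1)/4$ and $g=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The map $\zeta=d(g+g^{-1}-w-w^{-1})$ takes the unit disc onto $\Sigma$, with $g\to0$ and $0\to\infty$. Expanding in Chebyshev polynomials of the second kind gives

$$\int|\lambda-\zeta|^{-2}d\nu=d^{-2}|w|^2/(1-|w|^2).$$

An admissible $f$ corresponds to a holomorphic function $w(z)$ with $w(0)=g$. Write $|w(e^{2i\vartheta})|=e^{-x(\vartheta)}$. Then

$$\int V_f\,d\nu=\frac1{2\pi d^2}\int_0^{\pi/2}\frac{d\vartheta}{(e^{2x}-1)\sin^2\vartheta},\qquad\frac2\pi\int_0^{\pi/2}x\,d\vartheta\le\log\frac1g,$$

the inequality coming from the subharmonicity of $\log|w|$.

The first integrand is convex and decreasing in $x$. By Lagrange's rule the minimum under the constraint occurs at $\sinh x=1/(b\sin\vartheta)$, where $b$ is determined by

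$$\frac2\pi\int_0^{\pi/2}\operatorname{arsinh}\frac1{b\sin\vartheta}\,d\vartheta=\log\frac1g.$$

For this $x$, the function $e^{-x}$ is $|1-z|$ times a positive real-analytic function on the circle. The outer function with this modulus therefore gives an admissible $f$. By Lemma 1,

$$\frac{H(\nu)}{\int\lambda^{-2}d\nu}=\frac{\sqrt\kappa}{\pi(\sqrt\kappa-1)^2}\int_0^{\pi/2}\frac{\sqrt{1+b^2\sin^2\vartheta}-1}{\sin^2\vartheta}\,d\vartheta.$$

As $\kappa\to\infty$ we have $(\log b)/b\sim\pi/\sqrt\kappa$, and the last integral is asymptotic to $b\log b$. The ratio is therefore asymptotic to

$$(\log\kappa)^2/4\pi^2.$$

The gains $a_0/n$ with $a_0>1/2$ give $V(\lambda)=a_0^2/(2a_0\lambda-1)\ge1/(4\lambda)$. Since $\int\lambda^{-1}d\nu=\sqrt\kappa\int\lambda^{-2}d\nu$, their ratio is at least $\sqrt\kappa/4$.

EXAMPLE 2. The answer depends strongly on the loss. Keep the semicircle law for $\mu$ and take $h(\lambda)=\lambda$. The same expansion gives

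$$\int|\lambda-\zeta|^{-2}d\nu=\frac{|w|^2(g+g^{-1}-2\operatorname{Re}w)}{d(1-|w|^2)}.$$

With $v=(g-w)/(1-gw)$, this is $(1-g^2)/(gd(1-|v|^2))$ plus a harmonic function. Its Laplacian is $4\pi\sigma$, so $\sigma$ is radial in $v$, and $\Omega_H=\{|v|<g\}$. Hence $H=g/(d(1-g^2))$, while $\int\lambda^{-2}d\nu=g/d$. The ratio is $(\sqrt\kappa+1)^2/(4\sqrt\kappa)$.

EXAMPLE 3. The order $q^2$ in Theorem 2 and the range $\log N=o(q)$ in the first assertion of Theorem 3 cannot be improved. Let $\epsilon>0$ be small. Observations at the $2q$ points $\pm D_4\sqrt q$ on the coordinate axes cost $O(q^2)$. For $D_4$ large, with probability tending to $1$, they yield a matrix $T$ with $\|BT-I\|\le\epsilon$. We may take $T$ from a net in operator norm with $e^{O(q^2)}$ elements, so $O(q^2)$ bits describe it.

Now start afresh from $0$ with the matrix gains $T/n$ suggested in [12]. Let $M_n=B(X_n-\theta)$, and let $M_n^0$ be the same quantity for $T=B^{-1}$. For $n\ge2$, $M_n^0$ is minus the mean of $n-1$ errors. Also

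$$M_{n+1}-M_{n+1}^0=(I-BT/n)(M_n-M_n^0)-(BT-I)(M_n^0+Z_n)/n.$$

Iteration gives $E|M_n-M_n^0|^2\le D\epsilon^2q/n$ on the event $\|BT-I\|\le\epsilon$. On that event the expectation of $C(1,N)$ is therefore at most

$$\Bigl(\int\lambda^{-2}d\nu+D\epsilon\Bigr)\log N+O(q).$$

By Lemma 1 this is less than $(1-\eta)H\log N$ for some $\eta>0$, once $\epsilon$ is small and $\log N$ is a large multiple of $q$.

**5. Concluding Remarks.** The linear models used here satisfy the assumptions of Theorem 5 of [12], so the lower bounds apply to the worst case over any wider class which contains them. We have proved attainment only under (A1)-(A3). The results concern the levels at which observations are taken, and put no restriction on a separate final estimate such as that of [10].

Condition (2.0) excludes spectra with gaps. For these the complement of the spectrum is not simply connected, and the theorem of [5] does not apply as it stands. We have also not determined the least cost when $\log N$ is proportional to $q$, or when the storage is a fixed multiple of $q^2$. Theorem 2 and Example 3 show that the passage from $H(\nu)$ to $\int\lambda^{-2}d\nu$ takes place on these scales.
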